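\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\Oh}[1]{\mathcal{O}\!\left(#1\right)}
\newcommand{\disc}{\operatorname{disc}}
\newcommand{\norm}[1]{\lVert #1\rVert_1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\All}{\operatorname{All}}

\begin{document}

\title{Only Sums Can Be Checked Cheaply:\\
A Dichotomy for Element-Wise Operations on Finite Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which element-wise operations on finite domains can be checked with
a communication volume that is independent of the input size. Fix an operation
$g$ with any number of operands and apply it at $k$ indices, where each operand
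sequence and the asserted result reside on separate processors. If $g$ becomes a
sum in an abelian group after recoding its operands and result, then
$\Oh{\log(1/\delta)}$ bits suffice for failure probability $\delta$. We prove that
in every other case a randomized checker needs $\Omega(\sqrt k)$ bits, regardless
of the number of rounds, and $\Omega(\sqrt{k/(h+1)})$ bits if it is given a
certificate of $h$ bits. The constants depend on $g$. This is a converse to the
sum aggregation checker of Hübschle-Schneider and Sanders. The lower bound also
covers operations that become easy to check as soon as any two processors are
merged.
\end{abstract}

\section{Introduction}

A \emph{checker} receives the input and the asserted output of an operation and
decides, with a small probability of error, whether the output is right. In a
distributed system it should move much less data than the operation does.
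Hübschle-Schneider and Sanders~\cite{HS} designed such checkers for the common
operations of Big Data frameworks. For sum aggregation, they add up a condensed
version of the input and of the output and compare the two. The communication
volume of this \emph{minireduction} does not depend on the input size. Their
checkers for average, median and minimum need help, in the form of a certificate
or a copy of the result at every processing element (PE). They ask for lower
bounds, and whether further operations can be checked without such help.

We study this question for all \emph{element-wise} operations on finite domains.
Such an operation applies a fixed function $g$ at each of $k$ indices. Examples
are Zip with a user-defined function, the reduction of vectors, and aggregation
by key, where an index is a key and an operand is the local data of one PE for
that key. We show that a minireduction is all that one ever needs for checking
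at constant cost. Either $g$ is a sum in an abelian group, up to recoding, or
every checker needs $\Omega(\sqrt k)$ bits. In particular, no operation has
checking cost $\Theta(\log k)$ or $\Theta(k^{1/3})$.

For some operations, such as the minimum, a lower bound follows by splitting the
PEs into two teams and embedding set disjointness. This fails already for
multiplication in a non-abelian group. Any two PEs together know what the third
should hold, so every two-party version is an equality test. More generally, for
every number $q\geq2$ of operands there is an operation that is not a sum but can
be checked at constant cost once \emph{any} two PEs are merged
(Theorem~\ref{thm:merge}). Thus the result cannot be obtained by merging PEs into
a bounded number of parties.

Our proof has three parts. We first define when an incorrect tuple is
\emph{absorbed} by a set of correct ones, meaning that it can be hidden among
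random correct tuples. Absorption is a closure operator, and it allows us to add
new values to an operation without changing which of the old tuples are absorbed.
Second, if nothing incorrect is absorbed, we keep adding values until an abelian
group appears. Third, we turn a single absorbed incorrect tuple into a lower bound
with exponent $1/2$, however slowly the tuple is absorbed.

Table~\ref{tbl:results} summarizes the results. The lower bounds are not linear,
so they leave room for checkers with volume between $\sqrt k$ and $k$. They
concern distributed results, not results that have been broadcast.

\begin{table}
\caption{Main results for a fixed operation $g$ on finite domains, applied at $k$
indices, with operands and result on separate PEs. Constants depend on $g$. The
lower bounds allow two-sided error $1/3$.}
\label{tbl:results}
\centering
\medskip
\begin{tabular}{lll}\toprule
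\textbf{Operation} & \textbf{Certificate} & \textbf{Bits Communicated}\\\midrule
Sum & none & $\Oh{\log\frac1\delta}$ for one-sided error $\delta$\\[2pt]
Not a sum & none & $\Omega(\sqrt k)$\\[2pt]
Not a sum & $h$ bits, known to all PEs & $\Omega(\sqrt{k/(h+1)})$\\\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}\label{s:prelim}

We write $a..b$ for $\{a,\ldots,b\}$ and take logarithms to base 2. For a tuple
$x$, let $x_{-i}$ be $x$ without its $i$-th entry, and let $(y,x_{-i})$ be $x$
with that entry replaced by $y$.

\paragraph{Operations} An \emph{operation} is a surjective function
$g:X_1\times\dots\times X_q\to Z$ between finite sets. PE $i\in1..q$ holds a
sequence $(x_{i1},\ldots,x_{ik})\in X_i^k$, and PE $q+1$ holds the asserted result
$(z_1,\ldots,z_k)\in Z^k$. The result is \emph{correct} if
$z_j=g(x_{1j},\ldots,x_{qj})$ for all $j$.

\paragraph{Sums} We call $g$ a \emph{sum} if there are an abelian group $A$ and
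maps $\varphi_i:X_i\to A$ such that
\[
 g(x)=g(x')\iff\sum_i\varphi_i(x_i)=\sum_i\varphi_i(x'_i).
\]
Equivalently, $\psi(g(x))=\sum_i\varphi_i(x_i)$ for an injective map
$\psi:Z\to A$. We may take $A$ finite. Indeed, we may take it finitely generated,
and for suitable $m$ the finitely many values of $\psi$ remain distinct in $A/mA$.

\paragraph{Communication} The PEs share random bits and write their messages on a
blackboard. The next speaker and the verdict are determined by the blackboard and
the random bits. Local work and the number of rounds are unrestricted. The
\emph{cost} $c\geq1$ bounds the total number of bits written. Point-to-point
networks are discussed in Section~\ref{ss:many}.

\paragraph{Error Model and Certificates} A certificate is a string of $h\geq0$
bits that all PEs receive for free. It may depend on all data, but not on the
random bits. A correct result must be accepted with probability at least $2/3$
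for some certificate. An incorrect result may be accepted with probability at most
$1/3$ for every certificate. Our upper bound has \emph{one-sided} error: it never
rejects a correct result.

\paragraph{Relations} The proof works with nonempty relations
$T\subseteq Y_1\times\dots\times Y_\ell$. We call the positions \emph{parties} and
the values occurring in position $i$ the \emph{letters} of party $i$. Let
$\All(T)$ be the product of the $\ell$ sets of letters, and let
$T_{-i}=\{t_{-i}:t\in T\}$. A word of tuples is distributed by giving party $i$ the
word of $i$-th entries. \emph{Checking $T$} means deciding whether a word in
$\All(T)^k$ lies in $T^k$. Checking $g$ is the case where $T$ is the graph of $g$.

If the parties are split into two groups and $(\alpha,\beta)\in T$, we say that
$\alpha$ \emph{completes} $\beta$. \emph{Merging} parties means treating a group as
one party whose letters are tuples. A \emph{local map} applies a separate function
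to the data of each party. A \emph{random local map} is a local map drawn
independently of the data. Copying a word, appending an independent random word,
and \emph{shuffling} (permuting the indices uniformly at random, in the same way
for all parties) are random local maps.

\paragraph{Discrepancy} A \emph{product function} has the form
$F(y)=\prod_if_i(y_i)$ with real $|f_i|\leq1$. For a signed measure $D$ on a finite
product set, let $\ip DF=\sum_yD(y)F(y)$ and
\[
 \disc(D)=\max_{F\text{ product}}|\ip DF|,\qquad
 N(D)=\sup_{d\geq1}\ \disc(D^{\otimes d})^{1/d}.
\]
In $D^{\otimes d}$, each party holds its part of all $d$ copies. For fixed random
bits and certificate, the inputs accepted by a checker of cost $c$ form a disjoint
union of at most $2^c$ product sets. Hence its acceptance probability $F$ for a
fixed certificate satisfies
\begin{equation}\label{eq:disc}
 |\ip DF|\leq2^c\disc(D).
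\end{equation}

\section{Related Work}\label{s:related}

Program checkers go back to Blum and Kannan~\cite{BK}. The checkers of~\cite{HS}
follow the proposal of Sanders, Schlag and Müller~\cite{SSM} to minimize bottleneck
communication volume. Our upper bound is their minireduction. The contribution of
this paper is the converse.

If $g(y,w)=g(y',w)$ but $g(y,w')\neq g(y',w')$, then checking $g$ contains set
disjointness and needs $\Omega(k)$ bits without a certificate~\cite{KS}: one team
chooses between $y$ and $y'$, and the other chooses between $w$ and $w'$ and asserts
the result for $y$. This standard argument handles minimum and floating point
addition. Draisma, Kushilevitz and Weinreb~\cite{DKW} show by counting that such
partition arguments can be exponentially weak for a single entry of a large Latin
square. We consider many entries of an arbitrary fixed table.

Bounding multiparty discrepancy with the Cauchy--Schwarz inequality is due to
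Babai, Nisan and Szegedy~\cite{BNS}. The closest earlier lower bound is
Sherstov's $\Omega(\sqrt k)$ bound for number-on-the-forehead disjointness with a
constant number of parties~\cite{She}, simplified by Rao and Yehudayoff~\cite{RY}.
It concerns one family of relations. Section~\ref{s:lower} takes from these proofs
the idea of repeating and shuffling blocks in order to approximate the acceptance
probability by a polynomial. Certificates are handled as in Klauck's
work~\cite{Kla}.

Equations over abelian groups that hold on a relation are the \emph{abelian
embeddings} of Bhangale, Khot and Minzer~\cite{BKM}, who also enlarge alphabets by
Cauchy--Schwarz to fill out a group for three parties. Together with
Liu~\cite{BKLM}, they prove inverse theorems for any number of parties under
connectivity assumptions, using the same doubled distribution as our
Lemma~\ref{lem:cs}. The bounds in~\cite{BKLM} are at least exponential in the
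reciprocal of the correlation, whereas we must handle correlation
$2^{-\Theta(\sqrt k)}$. We use no inverse theorem. In fine-grained complexity,
Majdoddin~\cite{Maj} contrasts ternary relations defined by abelian equations with
those containing an orthogonal vectors gadget, and notes that some Latin squares
are in neither class. For two operands, the algebra in the proof of
Theorem~\ref{thm:structure} corresponds to the classical closure conditions of
Reidemeister and Thomsen; see Aczél~\cite{Acz}.

\section{Sums and Other Operations}\label{s:main}

\begin{thm}\label{thm:main}
Let $g$ be an operation with $q$ operands from finite sets, applied at $k$ indices,
with the operand sequences and the asserted result on $q+1$ different PEs.
\begin{enumerate}
\item[(a)] If $g$ is a sum, then for every $0<\delta\leq1/2$ it can be checked
without a certificate, with one-sided error $\delta$, at cost
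$\Oh{\log\frac1\delta}$.
\item[(b)] If $g$ is not a sum, then every checker with cost $c$ and a certificate
of $h\geq0$ bits satisfies $(h+1)\,c^2=\Omega(k)$.
\end{enumerate}
The implied constants depend only on $g$.
\end{thm}

For part (a), let $A$ be finite. The PEs choose a uniformly random set
$R\subseteq1..k$. PE $i\leq q$ announces $\sum_{j\in R}\varphi_i(x_{ij})$, and PE
$q+1$ announces $-\sum_{j\in R}\psi(z_j)$. They accept if the announced values add
up to zero. The total is $\sum_{j\in R}e_j$, where
$e_j=\sum_i\varphi_i(x_{ij})-\psi(z_j)$ vanishes exactly at the correct indices. If
$e_j\neq0$, then changing whether $j\in R$ changes the total, so the checker accepts
with probability at most $1/2$. It remains to repeat this
$\lceil\log\frac1\delta\rceil$ times.

Part (b) occupies the next three sections.

\section{Absorption and Reflection}\label{s:absorb}

We begin with some properties of $N$. The last one replaces the triangle
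inequality.

\begin{lem}\label{lem:basic}
Let $D$ and $D'$ be signed measures.
\begin{enumerate}
\item[(a)] $\disc(D\otimes D')\leq\disc(D)\norm{D'}$ and $N(D)\leq\norm D$.
\item[(b)] Random local maps do not increase $\disc$, $N$ or $\norm\cdot$. Merging
parties does not decrease $N$.
\item[(c)] If $\norm D,\norm{D'}\leq L$ and $N(D),N(D')\leq\varepsilon\leq L$, then
$N(D+D')\leq2\sqrt{\varepsilon L}$.
\end{enumerate}
\end{lem}
\begin{proof}
A product function remains one when part of its argument is fixed, when it is
composed with a local map, and when parties are merged. This gives (a) and (b); for
$N$, apply the random local map independently to each copy. For (c), expand
$(D+D')^{\otimes d}$ into $2^d$ terms. In each term one of $D,D'$ occurs
$a\geq d/2$ times. By (a), the term has discrepancy at most
$\varepsilon^aL^{d-a}\leq(\varepsilon L)^{d/2}$.
\end{proof}

Call a sequence $(D_m)$ \emph{negligible} if $\norm{D_m}$ is bounded and
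$N(D_m)\to0$ as $m\to\infty$. By Lemma~\ref{lem:basic}, finite linear combinations
of negligible sequences are negligible, and so are their images under random local
maps.

Let $T$ be finite and let $\mu$ be a probability distribution with support $T$. For
a word $w$ over $\All(T)$, let $\mu_m[w]$ be the distribution obtained by appending
$m-|w|$ independent samples from $\mu$ to $w$ and shuffling. The empty word gives
the product distribution $\mu^m$. We say that $b\in\All(T)$ is \emph{absorbed} if
\[
 \mu_m[b]-\mu^m\quad\text{is negligible},
\]
and we write $C(T)$ for the set of absorbed tuples. For infinite $T$, let $C(T)$ be
the union of $C(T_0)$ over all finite nonempty $T_0\subseteq T$. A relation is
\emph{closed} if $C(T)=T$.

\begin{lem}\label{lem:closure}
The set $C(T)$ does not depend on $\mu$, and the following hold.
\begin{enumerate}
\item[(a)] $T\subseteq C(T)$. If $T'\subseteq C(T)$, then $C(T')\subseteq C(T)$.
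\item[(b)] $\lambda(C(T))\subseteq C(\lambda(T))$ if $\lambda$ is a local map or
deletes some of the parties.
\item[(c)] A tuple that is absorbed after merging parties is also absorbed without
merging.
\end{enumerate}
\end{lem}
\begin{proof}
It suffices to treat finite relations. For $t\in T$, the density of $\mu_m[t]$ with
respect to $\mu^m$ is the number of occurrences of $t$ divided by $m\mu(t)$. This
density has mean 1 and variance $\Oh{1/m}$. Hence $\norm{\mu_m[t]-\mu^m}\to0$, and
$t$ is absorbed.

If $a$ is absorbed and $v$ is any fixed word, then $\mu_m[va]-\mu_m[v]$ arises from
$\mu_{m-|v|}[a]-\mu^{m-|v|}$ by appending $v$ and shuffling. By induction,
\begin{equation}\label{eq:delete}
 \mu_m[vw]-\mu_m[v]\text{ is negligible for every fixed word $w$ of absorbed tuples.}
\end{equation}
Now let $\mu'$ have support $T'$, let every tuple of $T'$ be absorbed with respect to
$\mu$, and let $b$ be absorbed with respect to $\mu'$. Given $0<\varepsilon<1$, fix
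$r$ such that $E=\mu'_r[b]-(\mu')^r$ has $N(E)\leq\varepsilon$. Let $E_m$ arise from
$E$ by appending $m-r$ samples from $\mu$ and shuffling, so that
$N(E_m)\leq\varepsilon$. The measure $E_m$ is a fixed convex combination of measures
$\mu_m[bw]-\mu_m[w']$, where $w,w'$ are words over $T'$. By~\eqref{eq:delete},
$(\mu_m[b]-\mu^m)-E_m$ is negligible. Lemma~\ref{lem:basic}(c) with $L=4$ gives
\[
 \limsup_{m\to\infty}N(\mu_m[b]-\mu^m)\leq4\sqrt\varepsilon.
\]
So $b$ is absorbed with respect to $\mu$. This proves (a), and the case $T'=T$ proves
independence of $\mu$.

Parts (b) and (c) follow from Lemma~\ref{lem:basic}(b). Deleting a party has the same
effect on $N$ as mapping all its letters to one letter.
\end{proof}

Single out one party, and write the tuples of $T$ as $(u,z)$, where $z$ is the letter
of that party. The \emph{reflection} of $T$ at this party is
\[
 T^*=\{(u,u'):(u,z)\in T\text{ and }(u',z)\in T\text{ for some }z\}.
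\]
It is a relation on $2(\ell-1)$ separate parties, namely the remaining parties and
one copy of each.

\begin{lem}\label{lem:cs}
Let $T$ be finite and $(u,z)\in\All(T)$. If $(u,u')\in C(T^*)$ for every $u'$ with
$(u',z)\in T$, then $(u,z)\in C(T)$.
\end{lem}
\begin{proof}
Fix $\mu$ with support $T$, and let $\nu$ be its marginal on the last party. Draw a
letter from $\nu$ and then two independent completions of it according to $\mu$. The
distribution $\mu^*$ of this pair has support $T^*$. Fix $(u_0,z)\in T$. It suffices
to show that $D=\mu_m[(u,z)]-\mu_m[(u_0,z)]$ is negligible.

Let $\zeta$ be the word of the last party and $n(\zeta)$ the number of its entries
equal to $z$. In both terms of $D$, the word $\zeta$ has the distribution
\[
 \lambda(\zeta)=\nu^m(\zeta)\,\frac{n(\zeta)}{m\nu(z)}.
\]
For $v\in\{u,u_0\}$, let $K_v^\zeta$ be the conditional distribution of the other
parties' data under $\mu_m[(v,z)]$. It places $v$ at a uniformly random index $J$
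with $\zeta_J=z$, and independent completions of $\zeta_j$ at all other indices $j$.
For a product function $F$ of the other parties and $|f|\leq1$, the Cauchy--Schwarz
inequality gives
\[
 \ip D{Ff}^2\leq\sum_\zeta\lambda(\zeta)\ip{K_u^\zeta-K_{u_0}^\zeta}F^2
 =\ip{D^*}{F\otimes F},
\]
where
\[
 D^*=P_{uu}-P_{uu_0}-P_{u_0u}+P_{u_0u_0},\qquad
 P_{vv'}=\sum_\zeta\lambda(\zeta)\,K_v^\zeta\times K_{v'}^\zeta
\]
are measures on $2(\ell-1)$ parties. The same calculation for $D^{\otimes d}$
produces $(D^*)^{\otimes d}$. Thus $N(D)^2\leq N(D^*)$, and it remains to show that
each $P_{vv'}-(\mu^*)^m$ is negligible.

In $P_{vv'}$, let $J$ and $J'$ be the indices chosen for $v$ and $v'$. A triple
$(\zeta,J,J')$ with $\zeta_J=\zeta_{J'}=z$ has probability
$\nu^m(\zeta)/(m\nu(z)n(\zeta))$. Compare this with a second experiment, which picks
distinct $J,J'$ uniformly, puts $z$ there, and draws the other entries of $\zeta$
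from $\nu$. It gives each of its triples probability
$\nu^m(\zeta)/(m(m-1)\nu(z)^2)$. The ratio of the two probabilities is
$(m-1)\nu(z)/n(\zeta)$, which tends to 1 in probability in the second experiment.
Hence the total variation distance between the experiments tends to zero.

Filling in the completions in the second experiment gives the average of
$\mu^*_m[(v,s)(s',v')]$ over two independent completions $s,s'$ of $z$. Both planted
tuples lie in $C(T^*)$, by the hypothesis and the symmetry of $T^*$. The claim
follows from~\eqref{eq:delete}.
\end{proof}

\begin{lem}[Exchange rule]\label{lem:exchange}
Split the parties of a closed relation into two groups. If $\alpha$ and $\alpha'$
complete a common $\beta$, then they complete exactly the same tuples.
\end{lem}
\begin{proof}
Let $T_0=\{(\alpha,\beta),(\alpha',\beta),(\alpha',\beta')\}$ be contained in the
relation, and merge each group into one party. The reflection of $T_0$ at the second
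party contains $(\alpha,\alpha)$ and $(\alpha,\alpha')$. Lemma~\ref{lem:cs} gives
$(\alpha,\beta')\in C(T_0)$. By Lemma~\ref{lem:closure}, this tuple belongs to the
closed relation.
\end{proof}

We can now show that reflection loses no information about absorption.

\begin{lem}\label{lem:reflect}
Let $T$ be any relation and $(u',z)\in T$. Then $(u,z)\in C(T)$ if and only if
$(u,u')\in C(T^*)$.
\end{lem}
\begin{proof}
Let $(u,z)\in C(T)$. Map every letter of the last party to one of its completions,
choosing $u'$ for $z$. This is a local map from $T$ into $T^*$, where the copied
parties are merged into one. Lemma~\ref{lem:closure} gives $(u,u')\in C(T^*)$.

Conversely, let $(u,u')\in C(T^*)$. Then $(u,u')\in C(T_0^*)$ for some finite
$T_0\subseteq T$ containing $(u',z)$. Let $(u'',z)\in T_0$. The closed relation
$C(T_0^*)$ contains $(u,u')$, $(u',u')$ and $(u',u'')$, so it contains $(u,u'')$ by
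the exchange rule. Now apply Lemma~\ref{lem:cs} to $T_0$.
\end{proof}

\section{The Structure of Closed Relations}\label{s:structure}

\begin{thm}\label{thm:structure}
Let $T$ be a finite closed relation with $\All(T)=X_1\times\dots\times X_q\times Z$,
and suppose that $C(T_{-(q+1)})=X_1\times\dots\times X_q$. Then there are an abelian
group $A$ and maps $\varphi_i:X_i\to A$ and $\psi:Z\to A$ with
\begin{equation}\label{eq:abelian}
 T=\Big\{(x,z):\sum_i\varphi_i(x_i)=\psi(z)\Big\}.
\end{equation}
\end{thm}

The relation $T$ may show only a small fragment of the addition table of $A$. We
therefore begin by adding the missing letters. The key point is that this causes no
further tuple of old letters to be absorbed.

\begin{lem}\label{lem:extend}
Let $T$ be closed, let $u\in C(T_{-i})$, and let $z$ be a new letter for party $i$.
Then $C(T\cup\{(u,z)\})\cap\All(T)=T$.
\end{lem}
\begin{proof}
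Reflect at party $i$, and put $T'=T\cup\{(u,z)\}$. Since $z$ is new,
$T'^*=T^*\cup\{(u,u)\}$. The local map $y\mapsto(y,y)$ sends $T_{-i}$ into $T^*$,
where each party is merged with its own copy. Hence $(u,u)\in C(T^*)$ by
Lemma~\ref{lem:closure}, and so $C(T'^*)=C(T^*)$.

Let $(v,y)\in C(T')\cap\All(T)$, and choose $(v',y)\in T$. Lemma~\ref{lem:reflect}
for $T'$ gives $(v,v')\in C(T'^*)=C(T^*)$. The same lemma for $T$ gives
$(v,y)\in C(T)=T$.
\end{proof}

Call two letters of one party \emph{twins} if they complete a common tuple of the
other parties.

\begin{lem}\label{lem:saturate}
For every finite closed relation $T$ on at least two parties there are a possibly
infinite relation $U$ and a local map $\pi:\All(T)\to\All(U)$ such that
$T=\pi^{-1}(U)$, the relations $U$ and $U_{-i}$ are closed for all $i$, and no two
distinct letters of $U$ are twins.
\end{lem}
\begin{proof}
Let $T_0=T$. Given a finite closed $T_n$, go through all parties $i$ and all
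$u\in C((T_n)_{-i})$. Each time, add $u$ with a new letter for party $i$, and take the
closure. By Lemma~\ref{lem:extend}, this yields a finite closed relation $T_{n+1}$ with
\[
 T_{n+1}\cap\All(T_n)=T_n,\qquad
 C((T_n)_{-i})\subseteq(T_{n+1})_{-i}\quad\text{for all }i.
\]
The union $\hat T$ of this chain satisfies $\hat T\cap\All(T)=T$. Since absorption
always involves a finite subset, $\hat T$ and all $\hat T_{-i}$ are closed.

By the exchange rule, being twins in $\hat T$ is an equivalence relation, and twins can
replace each other in every tuple. Let $\pi$ map each letter to a fixed representative
of its class, and let $U$ be the restriction of $\hat T$ to the representatives. Then
$U_{-i}$ is the restriction of $\hat T_{-i}$ to the representatives. Restricting a
closed relation to subsets of its letters preserves closedness, because $C$ is monotone
and introduces no letters.
\end{proof}

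\begin{proof}[Proof (Theorem~\ref{thm:structure})]
Take $U$ and $\pi$ from Lemma~\ref{lem:saturate}. If $q=1$, then $U$ is a matching, and
we take the free abelian group on its edges. So let $q\geq2$.

The relation $P=U_{-(q+1)}$ is closed, so it contains $\pi(X_1\times\dots\times X_q)$
by Lemma~\ref{lem:closure}. Fix $x^0$ in this image and put
\[
 B_i=\{y:(y,x^0_{-i})\in P\},\qquad B=B_1\times\dots\times B_q.
\]
Then $B$ contains the image. By the exchange rule for $P$, the letters in $B_i$ can
replace each other in every tuple of $P$, so $B\subseteq P$. The same rule shows that
$x\in B$ and $(y,x_{-i})\in P$ imply $y\in B_i$.

Every $x\in P$ has exactly one completion in $U$, which we call its result. Write
$x\sim x'$ if $x$ and $x'$ have the same result. This equivalence relation is the
reflection $U^*$, a relation on $2q$ parties. It is closed. Indeed, if
$(x,x')\in C(U^*)$, then $x'\in C(P)=P$ has a result $z$, and Lemma~\ref{lem:reflect}
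gives $(x,z)\in U$. Since $U$ has no distinct twins, letters $y,y'$ of any one party
satisfy
\begin{equation}\label{eq:cancel}
 (y,w)\sim(y',w)\implies y=y'.
\end{equation}

A \emph{shift} is a local map $\sigma=(\sigma_1,\ldots,\sigma_q)$ from $B$ to $B$ with
$\sigma x\sim x$ for all $x\in B$. We omit subscripts when applying a shift to part of a
tuple. We show that the shifts form an abelian group whose orbits are the classes of
$\sim$ in $B$, and then read off the equation.

\textbf{(1)} \emph{For $x\sim x'$ in $B$ there is exactly one shift with $\sigma x=x'$.}
Let $z$ be the common result. For $y\in B_i$, let $z'$ be the result of $(y,x_{-i})$. The
closed relation $U_{-i}$ contains $(x'_{-i},z)$, $(x_{-i},z)$ and $(x_{-i},z')$. By the
exchange rule it contains $(x'_{-i},z')$. So there is a letter $\sigma_iy\in B_i$ with
\[
 (y,x_{-i})\sim(\sigma_iy,x'_{-i}).
\]
This letter is unique by~\eqref{eq:cancel}. In particular $\sigma x=x'$, and no other
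shift can take $x$ to $x'$.

To see that $\sigma$ is a shift, split the parties of $\sim$ into party $i$ with its copy,
and all the others. The pairs $(x_i,x'_i)$ and $(y,\sigma_iy)$ both complete
$(x_{-i},x'_{-i})$. So the second pair can replace the first in every tuple of $\sim$.
Start from $x\sim x'$ and make one such replacement for each $i\in1..q$. This gives
$v\sim\sigma v$ for every $v\in B$.

Shifts are closed under composition. By uniqueness, the shift taking $x'$ to $x$ is
inverse to $\sigma$. Thus the shifts form a group $M$ with the claimed orbits. Let
$\Gamma_i=\{\sigma_i:\sigma\in M\}$, a group of permutations of $B_i$.

\textbf{(2)} \emph{The group $\Gamma_i$ acts freely on $B_i$.} Suppose that
$\sigma_iy=y$, and take $(y,w)\in B$ and $y'\in B_i$. Then $(y,w)\sim(y,\sigma w)$. In
the split used in (1), the pairs $(y,y)$ and $(y',y')$ both complete $(w,w)$. Hence
$(y',w)\sim(y',\sigma w)$. Since also $(y',w)\sim(\sigma_iy',\sigma w)$, we get
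$\sigma_iy'=y'$ from~\eqref{eq:cancel}.

\textbf{(3)} \emph{The group $M$ is abelian.} Fix a party $i$, and now split the parties
of $\sim$ crosswise: a tuple $(y_1,w_1)\sim(y_2,w_2)$, where $y_1,y_2$ are the letters of
party $i$ and its copy, has the parts $(y_1,w_2)$ and $(y_2,w_1)$. For $(y,w)\in B$ and
$\sigma,\tau\in M$ we have
\[
 (\sigma y,w)\sim(y,\sigma^{-1}w),\qquad
 (y,w)\sim(y,w),\qquad
 (y,\tau^{-1}w)\sim(\tau y,w).
\]
The first two tuples have the same second part, and the last two have the same first
part. The exchange rule gives
\[
 (\sigma y,\tau^{-1}w)\sim(\tau y,\sigma^{-1}w).
\]
Apply $\tau$ to the left side and $\sigma$ to the right side. This yields
$(\tau\sigma y,w)\sim(\sigma\tau y,w)$, so $\tau\sigma y=\sigma\tau y$
by~\eqref{eq:cancel}.

\textbf{(4)} Choose a set $O_i$ of representatives for the orbits of $\Gamma_i$. By (2),
every $y\in B_i$ has a unique expression $y=\gamma_i(y)\,o_i(y)$ with
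$\gamma_i(y)\in\Gamma_i$ and $o_i(y)\in O_i$. Let $\mathbb Z[O_i]$ be the free abelian
group on $O_i$, and define
\[
 A=\big((\Gamma_1\times\dots\times\Gamma_q)/M\big)\oplus\bigoplus_i\mathbb Z[O_i],
 \qquad\varphi_i(y)=\gamma_i(y)+o_i(y).
\]
Two tuples $x,x'\in B$ have the same sum exactly if $o_i(x_i)=o_i(x'_i)$ for all $i$ and
$(\gamma_i(x'_i)\gamma_i(x_i)^{-1})_i\in M$. This says that a shift takes $x$ to $x'$,
that is, $x\sim x'$.

If $z$ is the result of some $x\in B$, put $\psi(z)=\sum_i\varphi_i(x_i)$. For such $z$
and any $x'\in B$, we have $(x',z)\in U$ exactly if $\sum_i\varphi_i(x'_i)=\psi(z)$.
Every letter in $\pi(Z)$ is such a result. Composing with $\pi$
gives~\eqref{eq:abelian}.
\end{proof}

\section{The Lower Bound}\label{s:lower}

\begin{thm}\label{thm:lower}
Let $T$ be a finite relation that is not closed. Every checker for $T$ on $k$ indices
with cost $c$ and a certificate of $h$ bits satisfies $(h+1)c^2=\Omega(k)$, where the
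constant depends only on $T$.
\end{thm}

We consider the acceptance probability as a function of the number of incorrect indices,
and show that it is close to a polynomial of low degree. This is ruled out by the
following bound.

\begin{lem}[Buhrman, Cleve, de Wolf and Zalka~\cite{BCWZ}]\label{lem:degree}
Let $r\geq1$. A real polynomial $P$ with $P(0)=1$ and $|P(w)|\leq2^{-r-1}$ for all
$w\in1..W$ has degree $\Omega(\min(W,\sqrt{Wr}))$.
\end{lem}

The approximation comes from a crude discrete form of Whitney's theorem~\cite{Whi}. Write
$\Delta_s^df(x)=\sum_{j=0}^d(-1)^{d-j}\binom djf(x+js)$ for the $d$-th difference with
step $s$.

\begin{lem}\label{lem:whitney}
Let $d\geq2$, $S\geq0$, $W=(d-1)2^S$ and $f:0..W\to\mathbb R$. Suppose that
$|\Delta_s^df(x)|\leq\eta$ whenever $s<2^S$ is a power of two and $0\leq x\leq W-ds$. Then
some polynomial of degree less than $d$ is within $S\,8^d\eta$ of $f$ on $0..W$.
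\end{lem}
\begin{proof}
Let $P_{a,s}$ be the polynomial of degree less than $d$ that interpolates $f$ on the grid
$G(a,s)=\{a+js:j\in0..d-1\}$. The \emph{children} of $G(a,2s)$ are $G(a,s)$ and
$G(a+(d-1)s,s)$. Their union consists of $2d-1$ equally spaced points and contains the
parent grid.

Let $Q$ be the interpolant of a child. Let $e_0,\ldots,e_{2d-2}$ be the values of $f-Q$ on
the union, numbered from that child's end. The first $d$ values vanish, and all $d$-th
differences are at most $\eta$ in absolute value. Summing $d$ times gives
$|e_j|\leq\binom jd\eta\leq4^d\eta$. So $|P_{a,2s}-Q|\leq4^d\eta$ on the parent grid. On
the interval spanned by $d$ equally spaced nodes, the $j$-th Lagrange basis polynomial has
absolute value at most $\binom{d-1}j$. Therefore $|P_{a,2s}-Q|\leq8^d\eta$ on the whole
interval spanned by the parent grid.

For $w\in0..W$, descend from $G(0,2^S)$ through $S$ children whose intervals contain $w$.
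The last grid has step 1 and thus contains $w$. Hence
$|P_{0,2^S}(w)-f(w)|\leq S\,8^d\eta$.
\end{proof}

\begin{proof}[Proof (Theorem~\ref{thm:lower})]
Fix $b\in C(T)\setminus T$, a tuple $t\in T$, and $\mu$ with support $T$. There is a
constant $m$, depending only on these choices, such that
\[
 D=\mu_m[b]-\mu_m[t]\qquad\text{satisfies}\qquad N(D)\leq1/16.
\]
Let $r=h+1$. We may assume that $r\leq k$. Taking the majority of $\Oh r$ runs with the
same certificate reduces the error to $\theta=2^{-2r-3}$ at cost $c'=\Oh{cr}$. Put
\[
 d=c'+2r+3+\lceil\log k\rceil.
\]
It suffices to prove $d=\Omega(\sqrt{kr})$, since $\log k$ is of lower order and we obtain
$cr=\Omega(\sqrt{kr})$. This is clear if $md>k$. Otherwise let $S\geq0$ be maximal with
$md2^S\leq k$, and put $W=(d-1)2^S\geq k/(4m)$.

\textbf{(1)} We define the input distributions. For each power of two $s<2^S$ and each
$j\in1..d$, draw an independent word $Y_{s,j}$ from $\mu^{m-1}$, and write down $s$ copies
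of it. This \emph{background} has length $(m-1)d(2^S-1)\leq k-W$. For $w\in0..W$, append
$w$ copies of $b$, fill up to length $k$ with copies of $t$, and shuffle. Call the
resulting distribution $\rho_w$.

Every input in the support of $\rho_0$ is correct and is accepted with probability at
least $1/2$ for some certificate. So one of the $2^h$ certificates gives acceptance
probability at least $2^{-r}$ on average over $\rho_0$. Fix it, let $F$ be the resulting
acceptance probability, and put $f(w)=\ip{\rho_w}F$. Then
\[
 f(0)\geq2^{-r},\qquad 0\leq f(w)\leq\theta\quad\text{for }w\in1..W.
\]

\textbf{(2)} We bound the differences of $f$. Fix a power of two $s<2^S$ and
$0\leq x\leq W-ds$. Apply the following random local map to $D^{\otimes d}$: write down
each of the $d$ blocks $s$ times, append the background for all steps other than $s$,
append $x$ copies of $b$, fill up with copies of $t$, and shuffle.

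Consider a term in the expansion of $D^{\otimes d}$ with $j$ factors $\mu_m[b]$. It has
sign $(-1)^{d-j}$. Its samples from $\mu$ supply the words $Y_{s,1},\ldots,Y_{s,d}$, and its
planted tuples supply $js$ copies of $b$ and $(d-j)s$ copies of $t$. So it is mapped exactly
to $\rho_{x+js}$. By~\eqref{eq:disc} and Lemma~\ref{lem:basic}(b),
\[
 |\Delta_s^df(x)|\leq2^{c'}\disc(D^{\otimes d})\leq2^{c'}16^{-d}.
\]

\textbf{(3)} By Lemma~\ref{lem:whitney}, some polynomial $P$ of degree less than $d$ is
within $S2^{c'-d}\leq\theta$ of $f$ on $0..W$. Then $P(0)\geq2^{-r-1}$, and
$|P(w)|\leq2^{-2r-2}$ for $w\in1..W$. Lemma~\ref{lem:degree} applied to $P/P(0)$ gives
$d=\Omega(\min(W,\sqrt{Wr}))=\Omega(\sqrt{kr})$.
\end{proof}

\begin{proof}[Proof (Theorem~\ref{thm:main})]
Part (a) was shown in Section~\ref{s:main}. For (b), let $T$ be the graph of $g$, so that
$T_{-(q+1)}=X_1\times\dots\times X_q$. If $T$ were closed, then
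Theorem~\ref{thm:structure} would show that $g$ is a sum. So $T$ is not closed, and
Theorem~\ref{thm:lower} applies.
\end{proof}

\section{Further Results}\label{s:more}

We first show that the lower bound depends on keeping all PEs apart. Then we discuss how to
recognize sums, and extend the dichotomy to other settings.

\subsection{Merging PEs}

\begin{thm}\label{thm:merge}
For every $q\geq2$ there is an operation with $q$ operands that needs $\Omega(\sqrt k)$
bits to check without a certificate, but only $\Oh1$ bits if any two of the $q+1$ PEs are
merged.
\end{thm}
\begin{proof}
Let $X_i=\{0,1\}^{q-1}\times\{0,1\}$. For $u\in\{0,1\}^q$ and a bit $s$, let $x(u,s)$ be
the input whose $i$-th operand is $(u_{-i},s)$. Let $\mathbf 1=(1,\ldots,1)$. Put
$g(x(u,1))=x(u,0)$ for $u\neq\mathbf1$, and $g(x)=x$ for all other inputs.

Suppose that $g$ is a sum. Then $e(u)=\sum_i(\varphi_i(u_{-i},1)-\varphi_i(u_{-i},0))$
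vanishes exactly for $u\neq\mathbf1$. But each summand ignores one bit of $u$, so
$\sum_u(-1)^{u_1+\dots+u_q}e(u)=0$. This is a contradiction, and Theorem~\ref{thm:main}
gives the lower bound.

The result and any one operand determine the whole input. So if an operand PE is merged
with PE $q+1$, it either sees an error or knows what every other PE must hold. Randomized
equality tests finish the check.

If two operand PEs are merged, then their letter in $x(u,s)$ determines $u$ and $s$; call
it $a(u,s)$. Give each letter of each operand PE its own generator in a free abelian group,
except for the letters $a(u,1)$ with $u\neq\mathbf1$. Define the value of such a letter so
that $x(u,1)$ and $x(u,0)$ have the same sum. Now let two different inputs have the same
sum. Comparing the generators of the merged PE shows that its two letters are $a(u,1)$ and
$a(u,0)$ for some $u\neq\mathbf1$. Comparing the other generators shows that the inputs are
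$x(u,1)$ and $x(u,0)$. So the merged operation is a sum.
\end{proof}

\subsection{Recognizing Sums}

Take the free abelian group on the disjoint union of the $X_i$, and factor out
$\sum_ix_i-\sum_ix'_i$ whenever $g(x)=g(x')$. Every representation of $g$ as a sum factors
through this group. So $g$ is a sum exactly if inputs with different results have different
sums in it. This amounts to integer lattice membership tests, which take time polynomial in
the size of the table of $g$.

The same criterion applies to infinite domains, and a violation involves only finitely many
values. Hence Theorem~\ref{thm:main}(b) also holds for every function on infinite domains
that is not a sum in any abelian group. For reductions, the criterion takes a familiar form.

\begin{cor}\label{cor:monoid}
Let $(V,\oplus)$ be a finite monoid and $q\geq2$. Without a certificate, the element-wise
reduction $x_1\oplus\dots\oplus x_q$ can be checked at cost $o(\sqrt k)$ if and only if $V$
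is an abelian group.
\end{cor}
\begin{proof}
Let $0$ be the neutral element. If the reduction is a sum, subtract constants so that
$\varphi_i(0)=0$ for all $i$. Setting all but one operand to $0$ shows that
$\varphi_i=\psi$. So $\psi$ embeds $V$ in an abelian group, and a finite submonoid of a group
is a group. The converse is clear. Now apply Theorem~\ref{thm:main}.
\end{proof}

The checker of~\cite{HS} assumes that $\oplus$ is commutative and that $x\oplus y\neq x$ for
$y\neq0$. The second assumption makes $0$ the only idempotent, which for a finite monoid
means that it is a group. So for finite monoids, both assumptions are necessary.

\subsection{Partial Operations and Several Admissible Results}

A specification may admit several results for one input, for example when ties can be broken
arbitrarily. It may also exclude some inputs, which the checker must then reject.
Following~\cite{BKM}, a relation $P$ has \emph{no abelian embedding} if maps $\varphi_i$ from
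its letters to an abelian group satisfy $\sum_i\varphi_i(x_i)=0$ on $P$ only when they are
all constant. A full product set has this property.

\begin{cor}\label{cor:partial}
Let $T$ be a finite relation on $q+1$ parties such that $T_{-(q+1)}$ has no abelian
embedding. If $T$ has the form~\eqref{eq:abelian}, then the bound of
Theorem~\ref{thm:main}(a) holds for $T$. Otherwise the bound of Theorem~\ref{thm:main}(b)
holds.
\end{cor}
\begin{proof}
We show by induction on the number $\ell$ of parties that a finite relation $P$ with no
abelian embedding has $C(P)=\All(P)$. This is trivial for $\ell=1$. For $\ell>1$, the
relation $P_{-\ell}$ has no abelian embedding either, so by induction
Theorem~\ref{thm:structure} applies to $C(P)$. The resulting equation holds on $P$. Hence its
maps are constant, and it holds on $\All(P)$.

Applied to $P=T_{-(q+1)}$, this shows that $T$ has the form~\eqref{eq:abelian} if it is
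closed. For a relation of that form we use the checker of Section~\ref{s:main}. For any other
$T$ we use Theorem~\ref{thm:lower}.
\end{proof}

\subsection{Many PEs}\label{ss:many}

Now consider $p$ PEs in a point-to-point network, divided into groups of $q+1$. Each group
holds the operands and results for its own $k$ indices, so the input size is $n=\Theta(kp)$.
We count addresses and message delimiters as communication, and assume that timing carries no
information. The \emph{bottleneck volume} is the largest number of bits sent or received by
one PE.

\begin{cor}
In this setting, a sum can be checked with one-sided error $\delta\leq1/2$ and bottleneck
volume $\Oh{\log\frac1\delta+\log p}$. Without a certificate, every other operation needs
bottleneck volume $\Omega(\sqrt{n/p})$.
\end{cor}
\begin{proof}
For a sum, add the announced group elements of all PEs along a binary tree; the term $\log p$
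pays for addresses. For the lower bound, fix correct data in all groups but one. Write every
message sent or received by a PE of the remaining group on the blackboard. One of its PEs can
simulate all PEs outside the group. Bottleneck volume $v$ thus gives a checker of cost
$\Oh{qv}$, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{Conclusions}\label{s:conclusions}

For element-wise operations on finite domains with distributed operands and results, checking
at constant cost is possible exactly for sums in abelian groups. Every other operation needs
$\Omega(\sqrt k)$ bits, and certificate and communication together still need
$\Omega(k^{1/3})$ bits. Which case holds can be decided from the table of the operation. A
framework could therefore derive a constant-cost checker for a user-defined function on a
small domain whenever one exists.

\subsubsection*{Future Work}
We have not shown that every operation other than a sum needs $\Omega(k)$ bits. This would
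require a different method. Without certificates, our proof uses a checker only
through~\eqref{eq:disc}. Quantum protocols without prior entanglement satisfy this inequality
with $2^{\Oh c}$ in place of $2^c$ (compare~\cite{LSS}), and distributed search checks every
operation with $\Oh{\sqrt k\log k}$ qubits~\cite{BCW}. With certificates, there is a gap
between $k^{1/3}$ and the $\Oh{\sqrt k\log k}$ bits given by the technique of Aaronson and
Wigderson~\cite{AW}.

We also leave open the classification when the result is broadcast. The PEs must then check
membership in the sets $g^{-1}(z)$, which are arbitrary relations.
Theorem~\ref{thm:lower} applies to them, but Theorem~\ref{thm:structure} in general does not.

\end{document}
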